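\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dw}{\,\mathrm{d}W}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\TE}{\widetilde{\mathbb{E}}}
\newcommand{\TP}{\widetilde{\mathbb{P}}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\Lloc}{L^{2,\mathrm{loc}}}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\setm}{\mathscr{M}}

\begin{document}

\begin{frontmatter}

\title{Competitive portfolio games in a complete non-Markovian market:\\ A short martingale proof}
\author{Claude}
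\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the two equilibrium theorems of Wang, Xu and Zhang for competing investors. The market has one stock, is driven by one Brownian motion, and has bounded random coefficients with volatility bounded away from zero. For CARA utilities, the game has one, infinitely many or no Nash equilibria. For CRRA utilities, it has an equilibrium whose strategies and values are given by backward stochastic differential equations (BSDEs). We keep the original admissible sets and recover the original formulas. Both games reduce to the same linear system, which is solved by averaging. All the quadratic BSDEs, including the one with unbounded coefficients, are settled by one elementary test: a certain positive process must lie between two constant multiples of a martingale. No existence theorem for BSDEs, coupled BSDE system or duality theorem is used. We also prove that the CRRA equilibrium is unique in the whole admissible set, which Wang, Xu and Zhang left open. The trivial case of a single agent with competition weight one is excluded.
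\end{abstract}

\end{frontmatter}

\section{Introduction}

Portfolio selection in continuous time goes back to Merton \cite{Merton}, whose investor pays no attention to other investors. The problem becomes a game once each agent compares her terminal wealth with the average of the population, as in Espinosa and Touzi \cite{ET} and Lacker and Zariphopoulou \cite{LZ}. For constant market parameters, explicit equilibria are found in \cite{LZ} under both constant absolute risk aversion (CARA) and constant relative risk aversion (CRRA).

Random market parameters are usually treated by backward stochastic differential equations (BSDEs); see, e.g., \cite{FR,FSZ,FZ}. Wang, Xu and Zhang \cite{WXZ} study a complete one-stock market in which the interest rate, the appreciation rate and the volatility are all bounded stochastic processes. Their main results are a classification of the CARA equilibria \cite[Theorem 3.5]{WXZ} and the construction of a CRRA equilibrium together with its values \cite[Theorem 4.4]{WXZ}. Both proofs call on solvability theorems for quadratic BSDEs and for linear BSDEs with unbounded coefficients. The second proof also derives and decouples an $n$-dimensional quadratic BSDE. It then obtains admissibility from a change of measure for each agent, conditional exponential estimates and a further solvability lemma.

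The works closest to our approach use the martingale method of \cite{KLS,CH}. For additive benchmarks, complete markets are treated in \cite{ET}, and B\"auerle and G\"oll \cite{BG} reduce the game to single-agent problems and a linear system. For multiplicative benchmarks, Tanana \cite[Theorem 3.1 and (19)]{Tanana} deduces from a duality theorem that the CRRA equilibrium is unique and that its terminal wealths are multiples of powers of the pricing density. These reductions are thus not ours. However, \cite{BG,Tanana} take the interest rate to be zero and give each agent an admissible set of her own. The admissible sets of \cite{WXZ} constrain the agents jointly, and in the CRRA case they require $n$ quadratic BSDEs with unbounded coefficients to be solvable. Verifying this requirement is a main difficulty in \cite{WXZ}, and the results of \cite{BG,Tanana} do not address it.

In this paper, we prove both theorems of \cite{WXZ} in their original setting. Beyond It\^o calculus, we use only martingale representation and the fact that the stochastic exponential of a BMO martingale is a martingale.

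For the CARA utility case, we measure wealth in units of the zero-coupon bond. Each payoff is then a fixed negative multiple of the expected exponential of a local martingale starting from zero, and a profile is an equilibrium exactly when these $n$ local martingales vanish. This condition is a linear system, from which the three cases are read off.

For the CRRA utility case, the simplification comes from one observation. Call two positive processes comparable if their ratio is bounded and bounded away from zero. Each quadratic BSDE in the problem is solvable exactly when an explicit process is comparable to a martingale. At the candidate equilibrium, all these processes are comparable to powers of the state price density, and every such power is comparable to a martingale. Admissibility therefore needs no further estimate, and optimality is the tangent inequality for a concave function. The same observation yields uniqueness of the equilibrium in the whole admissible set, and uniqueness for the BSDE with unbounded coefficients. Both questions are raised in \cite[Section 5]{WXZ}.

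Section \ref{PF} states the two games and collects the tools. Sections \ref{CARA} and \ref{CRRA} treat the CARA and CRRA utility cases, and Section \ref{Conclusion} contains closing comments. A standard estimate is proved in the appendix.

\subsection*{Notation}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F_T,\BP)$ with augmented natural filtration $\{\mathcal F_t\}_{0\leq t\leq T}$, and write $\BE_t=\BE[\,\cdot\,|\,\mathcal F_t]$. Processes are progressively measurable and indexed by $[0,T]$. Hitting times are capped at $T$, and strategies are identified up to $\dd t\otimes\dd\BP$-null sets. A bar denotes an average over the agents; for example, $\bar\delta=\frac1n\sum_j\delta_j$ and $\overline{\delta\gamma}=\frac1n\sum_j\delta_j\gamma_j$.

We write $z\in\Lloc$ if $\int_0^Tz^2\dt<\infty$ a.s., and $z\in\BMO$ if $\BE_\tau\int_\tau^Tz^2\dt$ is bounded by one constant for all stopping times $\tau\leq T$. We use two classical facts.
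\begin{itemize}
\item[(F1)] Every local martingale has the form $c+\int_0^\cdot z\dw$ with $c\in\BR$ and $z\in\Lloc$.
\item[(F2)] If $z\in\BMO$, then $\mathcal E(\int_0^\cdot z\dw)\triangleq\exp\{\int_0^\cdot z\dw-\frac12\int_0^\cdot z^2\dt\}$ is a martingale on $[0,T]$; see \cite[Theorem 2.3]{Kazamaki}.
\end{itemize}

Two positive continuous processes are \emph{comparable}, written $N\asymp N'$, if $c^{-1}N\leq N'\leq cN$ for some constant $c>0$. We denote by $\setm$ the set of processes comparable to a positive martingale. A positive process $N$ has \emph{property} (U) if $\{N(\tau_m)\}_{m\geq1}$ is uniformly integrable for every sequence of stopping times $\tau_m\uparrow T$. This property passes to sums, to constant multiples and to smaller positive processes. By optional sampling, every member of $\setm$ has it.

\section{Problem Formulation}\label{PF}

The first two subsections recall the model of \cite{WXZ}. The third contains the tools common to both games.

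\subsection{The financial market and agents' preferences}

The market consists of a bank account with interest rate $r$ and a stock with appreciation rate $\mu$ and volatility $\sigma>0$. The processes $r$, $\mu$, $\sigma$ and $1/\sigma$ are bounded, and hence so is $\rho\triangleq(\mu-r)/\sigma$. Agent $j\in\{1,\dots,n\}$ has initial wealth $x_j>0$, risk tolerance $\delta_j>0$ and competition weight $\theta_j\in[0,1]$. We assume
\[
a_j\triangleq1-\theta_j/n>0.
\]
This excludes only $n=\theta_1=1$, where the payoff does not depend on the strategy. The exclusion is implicit in the CARA part of \cite{WXZ}, which divides by $n-\theta_j$. Our proof of the CRRA existence result, Theorem \ref{NE2}, does not need it.

In the CARA utility case, $\pi_j\in\Lloc$ is the amount that agent $j$ holds in the stock. Given a profile $\pi=(\pi_1,\dots,\pi_n)$, her wealth and payoff are
\begin{equation}\label{game1}
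\begin{gathered}
\dd X_j=rX_j\dt+\sigma\pi_j(\rho\dt+\dd W),\qquad X_j(0)=x_j,\\
J_j(\pi)=-\BE\exp\big\{-\big[X_j(T)-\theta_j\overline X(T)\big]/\delta_j\big\}.
\end{gathered}
\end{equation}

In the CRRA utility case, $\pi_j$ is the proportion of wealth held in the stock. Put
\[
p_j\triangleq1-1/\delta_j,\qquad \beta_j\triangleq a_jp_j<1,\qquad \gamma_j\triangleq-\theta_jp_j,
\]
and let $u_j(x)=x^{p_j}/p_j$ if $\delta_j\neq1$ and $u_j(x)=\log x$ if $\delta_j=1$. The wealth and payoff are
\begin{equation}\label{game2}
\dd X_j=X_j\big[r\dt+\sigma\pi_j(\rho\dt+\dd W)\big],\qquad X_j(0)=x_j,\qquad J_j(\pi)=\BE\,u_j(R_j(T)),
\end{equation}
where the relative wealth $R_j$ is defined by
\[
R_j\triangleq X_j\Big[\prod_{k=1}^nX_k\Big]^{-\theta_j/n}=X_j^{a_j}\widehat X_{-j}^{-\theta_j},
\qquad \widehat X_{-j}\triangleq\Big[\prod_{k\neq j}X_k\Big]^{1/n},\qquad \hat x_{-j}\triangleq\widehat X_{-j}(0).
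\]

\subsection{Admissible strategy sets and Nash equilibria}

The admissible sets are defined through BSDEs. As in \cite{WXZ}, a \emph{solution} of a BSDE always has a bounded first component and a second component in $\BMO$. The CARA utility case involves
\begin{align}
\dd\psi&=\big(-r\psi+\rho\eta+\eta^2/\psi\big)\dt+\eta\dw, &&\psi(T)=1,\quad\psi\asymp1,\label{psi}\\
\dd\varphi&=\big(\tfrac12\kappa^2+\kappa\Delta\big)\dt+\Delta\dw, &&\varphi(T)=0,\quad\text{where }\kappa\triangleq\rho+\eta/\psi.\label{phi}
\end{align}
Their unique solvability is shown in Lemma \ref{solv}. In the CRRA utility case, for $\pi\in\BMO^n$ set $A_j\triangleq\frac\sigma n\sum_{k\neq j}\pi_k$ and $B_j\triangleq\frac{\sigma^2}n\sum_{k\neq j}\pi_k^2$, and consider
\begin{align}
\dd P_j&=-f_j(\Lambda_j)\dt+\Lambda_j\dw, &&P_j(T)=0,\label{P}\\
\dd Q_j&=-F_j\dt+\Gamma_j\dw, &&Q_j(T)=0,\label{Q}
\end{align}
with
\begin{align*}
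f_j(\Lambda)&\triangleq\frac{\Lambda^2+2(\beta_j\rho+\gamma_jA_j)\Lambda+(\rho+\gamma_jA_j)^2}{2(1-\beta_j)}-\frac{\gamma_jB_j+\rho^2}2+(1-\theta_j)p_jr,\\
F_j&\triangleq(1-\theta_j)r+\tfrac12a_j\rho^2-\theta_j\big(\rho A_j-\tfrac12B_j\big).
\end{align*}

\begin{definition}
The set $\seta_1$ consists of the profiles $\pi\in(\Lloc)^n$ of game \eqref{game1} such that, for every $j$, the process
\[
N_j\triangleq\exp\big\{-\psi\,(X_j-\theta_j\overline X)/\delta_j+\varphi\big\}
\]
has property \textup{(U)}. The set $\seta_2$ consists of the profiles $\pi\in\BMO^n$ of game \eqref{game2} such that, for every $j$, BSDE \eqref{P} has a solution and $R_j^{p_j}e^{P_j}=X_j^{\beta_j}\widehat X_{-j}^{\gamma_j}e^{P_j}$ has property \textup{(U)}.
\end{definition}

\begin{definition}
Let $i\in\{1,2\}$. A profile $\pi\in\seta_i$ is a Nash equilibrium if, for every $j$, we have $J_j(\pi')\leq J_j(\pi)$ whenever $\pi'\in\seta_i$ differs from $\pi$ only in its $j$th component. The equilibrium value of agent $j$ is then $J_j(\pi)$.
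\end{definition}

These are Definitions 2.3, 2.4 and 2.6 of \cite{WXZ}. A deviation of one agent is allowed only if it preserves the conditions of all agents.

\subsection{The martingale method}

The state price density is
\[
H(t)\triangleq\exp\Big\{-\int_0^t\big(r+\tfrac12\rho^2\big)\ds-\int_0^t\rho\dw\Big\}.
\]
Since $r$ and $\rho$ are bounded, $H^q\asymp\mathcal E(-q\int_0^\cdot\rho\dw)$. Therefore
\begin{equation}\label{powers}
H^q\in\setm\quad\text{for every }q\in\BR.
\end{equation}
By It\^o's formula, the wealth equations in \eqref{game1} and \eqref{game2} are respectively equivalent to
\begin{equation}\label{wealth}
\dd(HX_j)=H(\sigma\pi_j-\rho X_j)\dw\qquad\text{and}\qquad\dd(HX_j)=HX_j(\sigma\pi_j-\rho)\dw.
\end{equation}
By (F1), a process $X_j$ starting from $x_j$ (and positive, in the CRRA case) is thus the wealth of some $\pi_j\in\Lloc$ if and only if $HX_j$ is a local martingale. The strategy is determined by the wealth. In the CRRA case, $HX_j$ is a martingale whenever $\pi_j\in\BMO$, by (F2).

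The next lemma handles every quadratic BSDE in this paper. It is the familiar exponential change of variable (see, e.g., \cite{Kobylanski}), stated in terms of comparability. Related criteria for bounded solutions appear in \cite{FMW}.

\begin{lemma}\label{test}
Let $\Xi$ be a positive process with $\dd\log\Xi=b\dt+g\dw$, where $\sqrt{|b|},\,g\in\BMO$. The BSDE
\begin{equation}\label{model}
\dd Y=-\big[b+\tfrac12(g+Z)^2\big]\dt+Z\dw,\qquad Y(T)=0,
\end{equation}
has a solution if and only if $\Xi\in\setm$. The solution is then unique, and
\begin{equation}\label{formula}
\Xi(t)e^{Y(t)}=\BE_t[\Xi(T)]=\BE[\Xi(T)]\;\mathcal E\Big(\int_0^t(g+Z)\dw\Big).
\end{equation}
\end{lemma}
\begin{proof}
The dynamics in \eqref{model} say exactly that $\dd(\Xi e^Y)=\Xi e^Y(g+Z)\dw$. For any solution, $\Xi e^Y$ is therefore a martingale by (F2). This gives \eqref{formula}, uniqueness and $\Xi\in\setm$.

Conversely, let $\Xi\asymp M$ for a martingale $M$. Then $\BE_\cdot[\Xi(T)]\asymp M\asymp\Xi$, so the first equality in \eqref{formula} defines a bounded process $Y$. By (F1) it satisfies \eqref{model} for some $Z\in\Lloc$, and $Z\in\BMO$ by Lemma \ref{bmo}.
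\end{proof}

Finally, both games lead to a system
\begin{equation}\label{linear}
y_j-w_j\bar y=\delta_j\xi,\qquad1\leq j\leq n,
\end{equation}
where the $w_j$ are real numbers and $\xi,y_1,\dots,y_n$ lie in a real vector space. Averaging gives $(1-\bar w)\bar y=\bar\delta\xi$. If $\bar w\neq1$, the unique solution is therefore
\begin{equation}\label{linsol}
y_j=\Big(\delta_j+\frac{\bar\delta w_j}{1-\bar w}\Big)\xi.
\end{equation}
If all $w_j$ equal $1$, then \eqref{linear} holds if and only if $\xi=0$ and $y_1=\dots=y_n$.

\section{The CARA utility case}\label{CARA}

In this section, we first solve \eqref{psi} and \eqref{phi} explicitly. We then reduce the game to \eqref{linear} and read off the equilibria. We work under the forward measure $\TP$ (see \cite{GER}), whose density process is
\[
D(t)\triangleq\BE_t[H(T)]\big/\BE[H(T)].
\]
Recall that $L$ is a $\TP$-local martingale if and only if $DL$ is a $\BP$-local martingale.

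\begin{lemma}\label{solv}
BSDEs \eqref{psi} and \eqref{phi} have unique solutions. Moreover, $D=\psi(0)H/\psi$ and $\dd D=-\kappa D\dw$, and
\[
G\triangleq\varphi-\varphi(0)-\log D
\]
is a $\TP$-martingale with $G(0)=0$ and $\dd G=(\kappa+\Delta)(\kappa\dt+\dd W)$.
\end{lemma}
\begin{proof}
In the variables $(Y,Z)=(-\log\psi,-\eta/\psi)$, equation \eqref{psi} is \eqref{model} with $\Xi=H$. The claims on $\psi$ and $D$ follow from \eqref{powers} and Lemma \ref{test}. By (F1) and the product rule, the $\TP$-local martingales are then the processes with differential $\ell\,(\kappa\dt+\dd W)$, where $\ell\in\Lloc$.

The dynamics in \eqref{phi} read $\dd(\varphi-\log D)=(\kappa+\Delta)(\kappa\dt+\dd W)$. So they say that $\varphi-\log D$ is a $\TP$-local martingale. We take
\[
\varphi(t)=\log D(t)-\TE_t[\log D(T)]=-\BE_t\Big[\frac{D(T)}{D(t)}\log\frac{D(T)}{D(t)}\Big].
\]
This process is well defined and bounded, because $|x\log x|\leq1+x^2$ and $D^2\asymp H^2\in\setm$. Lemma \ref{bmo} gives $\Delta\in\BMO$. The difference of two solutions is a bounded $\TP$-local martingale that vanishes at $T$, so it is zero.
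\end{proof}

Thus $1/\psi$ is the price of the zero-coupon bond; a similar linearization is used in \cite[Section 5.2]{HSX}. We describe the strategy of agent $j$ by her gain in units of this bond,
\[
L_j\triangleq\psi X_j-\psi(0)x_j.
\]
Since $D\psi X_j=\psi(0)HX_j$, choosing $\pi_j\in\Lloc$ is the same as choosing an arbitrary $\TP$-local martingale $L_j$ starting from zero. The product rule identifies its integrand:
\begin{equation}\label{gain}
\dd L_j=(\sigma\psi\pi_j+\eta X_j)(\kappa\dt+\dd W).
\end{equation}

\begin{lemma}\label{char}
A profile $\pi\in(\Lloc)^n$ is a Nash equilibrium in $\seta_1$ if and only if
\begin{equation}\label{system1}
L_j-\theta_j\overline L=\delta_jG,\qquad1\leq j\leq n.
\end{equation}
\end{lemma}
\begin{proof}
Let $U_j\triangleq G-(L_j-\theta_j\overline L)/\delta_j$, a $\TP$-local martingale starting from zero. Then $N_j=N_j(0)De^{U_j}$, and $N_j(0)$ does not depend on $\pi$. For every $\pi\in\seta_1$,
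\begin{equation}\label{payoff}
J_j(\pi)=-\BE[N_j(T)]=-N_j(0)\Big(1+\frac12\,\TE\int_0^Te^{U_j}\,\dd\langle U_j\rangle\Big).
\end{equation}
Indeed, by It\^o's formula for $e^{U_j}$, the second equality holds with $T$ replaced by the first time $|U_j|$ reaches $m$. Property (U) and monotone convergence allow $m\to\infty$.

If all $U_j$ vanish, then all $N_j$ are martingales, so $\pi\in\seta_1$. By \eqref{payoff}, each agent receives the largest possible payoff $-N_j(0)$, so $\pi$ is an equilibrium.

Conversely, let $\pi$ be an equilibrium and fix $j$. For $m\geq1$, let $\tau_m$ be the first time $U_j$ reaches $m$, and let agent $j$ add $(\delta_j/a_j)U_j(\cdot\wedge\tau_m)$ to $L_j$. For the resulting profile $\pi^m$,
\[
U_j^m=U_j-U_j(\cdot\wedge\tau_m)\leq\max\{U_j,0\},\qquad
U_k^m=U_k+\frac{\theta_k\delta_j}{na_j\delta_k}\,U_j(\cdot\wedge\tau_m)\quad(k\neq j).
\]
Hence $N_j^m\leq N_j+N_j(0)D$. For $k\neq j$, the process $N_k^m$ is at most a constant multiple of $N_k$, because $U_j(\cdot\wedge\tau_m)\leq m$. So $\pi^m\in\seta_1$. Almost surely $U_j^m(T)=0$ for all large $m$, and dominated convergence gives
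\[
J_j(\pi)\geq\lim_{m\to\infty}J_j(\pi^m)=-N_j(0).
\]
Now \eqref{payoff} forces $\langle U_j\rangle=0$, that is, $U_j=0$.
\end{proof}

\begin{theorem}[Nash equilibria in the CARA utility case; Theorem 3.5 of \cite{WXZ}]\label{NE1}
In the setting of Section \ref{PF}, the following hold for game \eqref{game1}.
\begin{itemize}
\item[(i)] If $\bar\theta<1$, there is exactly one Nash equilibrium in $\seta_1$. It is determined by
\begin{equation}\label{eq1}
\pi_j^*=-\frac{\eta}{\sigma\psi}X_j+\Big(\delta_j+\frac{\bar\delta\theta_j}{1-\bar\theta}\Big)\frac{\rho+\Delta+\eta/\psi}{\sigma\psi},\qquad1\leq j\leq n.
\end{equation}
\item[(ii)] If $\bar\theta=1$ and
\begin{equation}\label{degenerate}
\int_0^T\BE\big[r+\tfrac12\rho^2\big]\ds=\int_0^T\big(r+\tfrac12\rho^2\big)\ds+\int_0^T\rho\dw\quad\text{a.s.},
\end{equation}
there are infinitely many Nash equilibria in $\seta_1$. They are obtained by choosing any $\pi_n^*\in\Lloc$ and setting
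\begin{equation}\label{eq2}
\pi_j^*=\pi_n^*+\frac\rho\sigma(X_j-X_n),\qquad1\leq j\leq n-1.
\end{equation}
\item[(iii)] If $\bar\theta=1$ and \eqref{degenerate} fails, $\seta_1$ contains no Nash equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
System \eqref{system1} is \eqref{linear} with $w_j=\theta_j$ and $\xi=G$, in the space of $\TP$-local martingales starting from zero. If $\bar\theta<1$, its unique solution is $L_j=\big(\delta_j+\bar\delta\theta_j/(1-\bar\theta)\big)G$. By \eqref{gain} and Lemma \ref{solv}, this is equivalent to \eqref{eq1}.

If $\bar\theta=1$, all $\theta_j$ equal $1$, and \eqref{system1} means that $G=0$ and $L_1=\dots=L_n$. Now $G$ is a $\TP$-martingale starting from zero, and $G(T)+\log H(T)$ is constant. So $G=0$ if and only if $\log H(T)$ is constant, which is \eqref{degenerate}. This proves (iii). Under \eqref{degenerate} we have $D=1$, so $\kappa=0$ and $\eta=-\rho\psi$. By \eqref{gain}, the equality $L_j=L_n$ is then equivalent to \eqref{eq2}, while $L_n$ is arbitrary. This proves (ii).
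\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.3]{WXZ} checks property \textup{(U)} only for the agent who responds. The stopping at $\tau_m$ in Lemma \ref{char} secures it for the other agents as well, as the definition of $\seta_1$ demands.
\end{remark}

\section{The CRRA utility case}\label{CRRA}

In this section, we first express admissibility through comparability and give a first-order condition for a best response. We then obtain the equilibrium and its values, and finally its uniqueness. For $\pi\in\BMO^n$, define
\begin{equation}\label{Xi}
\Xi_j\triangleq\big[H^{-\beta_j}\widehat X_{-j}^{\gamma_j}\big]^{1/(1-\beta_j)},
\qquad\text{so that}\qquad R_j^{p_j}=(HX_j)^{\beta_j}\,\Xi_j^{1-\beta_j}.
\end{equation}
The process $\Xi_j$ does not depend on $\pi_j$.

\begin{lemma}[Admissibility]\label{adm}
Let $\pi\in\BMO^n$.
\begin{itemize}
\item[(a)] BSDE \eqref{P} has a solution if and only if $\Xi_j\in\setm$. The solution is then unique, and $\Xi_je^{P_j/(1-\beta_j)}=\BE_\cdot[\Xi_j(T)]$. BSDE \eqref{Q} always has a unique solution, and $Q_j(t)=\BE_t\int_t^TF_j\ds$.
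\item[(b)] If every $X_j$ is comparable to a power of $H$, then $\pi\in\seta_2$.
\item[(c)] If some $\pi'\in\seta_2$ has wealths $X_j'\asymp X_j$ for all $j$, then $\pi\in\seta_2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\dd\log\Xi_j=b\dt+g\dw$, where
\[
(1-\beta_j)b=(1-\theta_j)p_jr+\tfrac12\beta_j\rho^2+\gamma_j\big(\rho A_j-\tfrac12B_j\big),\qquad
(1-\beta_j)g=\beta_j\rho+\gamma_jA_j.
\]
Each of $|b|$, $g^2$ and $|F_j|$ is at most a constant multiple of $1+\sum_k\pi_k^2$. Completing the square gives
\[
f_j(\Lambda)=(1-\beta_j)\Big[b+\frac12\Big(g+\frac{\Lambda}{1-\beta_j}\Big)^2\Big].
\]
So \eqref{P} is \eqref{model} for $(Y,Z)=(P_j,\Lambda_j)/(1-\beta_j)$, and Lemma \ref{test} applies. Taking conditional expectations in \eqref{Q} forces the stated formula for $Q_j$. That formula defines a bounded process, which solves \eqref{Q} by (F1) and Lemma \ref{bmo}. This proves (a).

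Since $P_j$ is bounded, it follows that $\pi\in\seta_2$ if and only if every $\Xi_j$ lies in $\setm$ and every $R_j^{p_j}$ has property (U). Both processes are products of powers of $H,X_1,\dots,X_n$. This gives (c) and, by \eqref{powers}, also (b).
\end{proof}

\begin{lemma}[A best response of agent $j$]\label{best}
Let $\pi\in\BMO^n$, and suppose that for some constant $\lambda_j>0$,
\begin{equation}\label{foc}
\Xi_j(T)=\lambda_jH(T)X_j(T).
\end{equation}
Then $J_j(\pi)$ is finite, and $J_j(\pi')\leq J_j(\pi)$ for every $\pi'\in\BMO^n$ that differs from $\pi$ only in its $j$th component.
\end{lemma}
\begin{proof}
The payoff is $\BE\,\Phi(X_j(T))$, where $\Phi(x)\triangleq u_j\big(x^{a_j}\widehat X_{-j}(T)^{-\theta_j}\big)$. For power and logarithmic utility alike,
\begin{equation}\label{derivative}
\Phi'(x)=a_jH(T)\Big[\frac{\Xi_j(T)}{H(T)x}\Big]^{1-\beta_j}.
\end{equation}
As $\beta_j<1$, the function $\Phi$ is concave, and \eqref{foc} gives
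\[
\Phi(X_j'(T))\leq\Phi(X_j(T))+a_j\lambda_j^{1-\beta_j}H(T)\big[X_j'(T)-X_j(T)\big].
\]
The last term has mean zero, since $HX_j'$ and $HX_j$ are martingales starting from $x_j$. Finally, $\Phi(X_j(T))$ is integrable. If $\delta_j\neq1$, it is a multiple of $H(T)X_j(T)$ by \eqref{Xi}. If $\delta_j=1$, it is a linear combination of the variables $\log X_k(T)$, which are integrable because $\pi\in\BMO^n$.
\end{proof}

Since $\delta_j\gamma_j=\theta_j(1-\delta_j)<1$, we may define
\[
C_j\triangleq\delta_j+\frac{\bar\delta\,\delta_j\gamma_j}{1-\overline{\delta\gamma}},
\]
which is the constant $C_1^{(j)}$ of \cite{WXZ}. Consider the BSDE
\begin{equation}\label{Y}
\dd Y_j=-\Big[\tfrac12Z_j^2+(C_j-1)\rho Z_j+\tfrac12C_j(C_j-1)\rho^2+(C_j-1)r\Big]\dt+Z_j\dw,\qquad Y_j(T)=0.
\end{equation}
This is \eqref{model} with $\Xi=H^{1-C_j}$, for which $b=(C_j-1)(r+\frac12\rho^2)$ and $g=(C_j-1)\rho$. It has a unique solution by \eqref{powers} and Lemma \ref{test}.

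\begin{theorem}[Nash equilibrium in the CRRA utility case; Theorem 4.4 of \cite{WXZ}]\label{NE2}
In the setting of Section \ref{PF}, the profile
\begin{equation}\label{eq3}
\pi_j^*=\frac{C_j\rho+Z_j}{\sigma},\qquad1\leq j\leq n,
\end{equation}
is a Nash equilibrium in $\seta_2$ for game \eqref{game2}. The equilibrium values are
\begin{equation}\label{values}
J_j(\pi^*)=
\begin{cases}
\dfrac{\delta_j}{\delta_j-1}\,x_j^{\beta_j}\,\hat x_{-j}^{\gamma_j}\,e^{P_j(0)},&\delta_j\neq1,\\[3mm]
a_j\log x_j-\theta_j\log\hat x_{-j}+Q_j(0),&\delta_j=1,
\end{cases}
\end{equation}
where $(P_j,\Lambda_j)$ and $(Q_j,\Gamma_j)$ are the unique solutions of \eqref{P} and \eqref{Q} with $\pi=\pi^*$.
\end{theorem}
\begin{proof}
We first solve the conditions \eqref{foc}. By \eqref{Xi}, the $j$th one says that $R_j(T)^{p_j}$ is a constant multiple of $H(T)X_j(T)$. With $y_j=\log X_j(T)$, this reads
\[
y_j-\delta_j\gamma_j\bar y=-\delta_j\log H(T)
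\]
in the space of random variables modulo constants. By \eqref{linsol}, for any profile in $\BMO^n$,
\begin{equation}\label{terminal}
\text{\eqref{foc} holds for all }j\quad\Longleftrightarrow\quad X_j(T)H(T)^{C_j}\text{ is constant for all }j.
\end{equation}

Clearly $\pi^*\in\BMO^n$. Comparing \eqref{wealth} with \eqref{formula} for $\Xi=H^{1-C_j}$ shows that its wealths are
\begin{equation}\label{Xstar}
X_j=x_jH^{-C_j}e^{Y_j-Y_j(0)}.
\end{equation}
Since $Y_j$ is bounded, $\pi^*\in\seta_2$ by Lemma \ref{adm}(b). Since $Y_j(T)=0$, it is an equilibrium by \eqref{terminal} and Lemma \ref{best}.

It remains to compute the values. Taking conditional expectations in \eqref{foc} and using Lemma \ref{adm}(a), we get $\Xi_je^{P_j/(1-\beta_j)}=\lambda_jHX_j$. By \eqref{Xi}, the process
\begin{equation}\label{valuemart}
R_j^{p_j}e^{P_j}=\lambda_j^{1-\beta_j}HX_j
\end{equation}
is a martingale. Hence $\BE[R_j(T)^{p_j}]=R_j(0)^{p_j}e^{P_j(0)}$, which is the first line of \eqref{values}. If $\delta_j=1$, then $C_j=1$, $Z_j=0$ and $\sigma\pi_j^*=\rho$. So $\log R_j$ has drift $F_j$ and a square integrable martingale part. Therefore $\BE\log R_j(T)=\log R_j(0)+Q_j(0)$, which is the second line.
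\end{proof}

\begin{remark}
When \eqref{Xstar} is inserted in \eqref{valuemart}, the powers of $H$ cancel. So at the equilibrium, the BSDE with unbounded coefficients has the explicit solution $P_j=Y_j/\delta_j-\gamma_j\overline Y$. This is the inverse of the decoupling substitution in \cite{WXZ}.
\end{remark}

Both theorems of \cite{WXZ} are now proved. The next result goes beyond them.

\begin{theorem}[Uniqueness in the CRRA utility case]\label{unique}
In the setting of Section \ref{PF}, the profile \eqref{eq3} is the only Nash equilibrium in $\seta_2$.
\end{theorem}
\begin{proof}
Let $\pi\in\seta_2$ be an equilibrium and fix $j$. By Lemma \ref{adm}(a), \eqref{formula} and \eqref{wealth}, the process
\[
\check X(t)\triangleq\frac{x_j\,\BE_t[\Xi_j(T)]}{H(t)\,\BE[\Xi_j(T)]}
\]
is the wealth of a strategy $\check\pi\in\BMO$. It satisfies \eqref{foc} in place of $X_j$. With $\Phi$ as in the proof of Lemma \ref{best}, that lemma gives $\BE\,\Phi(X_j(T))\leq\BE\,\Phi(\check X(T))<\infty$. The left side is finite because $\pi\in\seta_2$.

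Put $S\triangleq(X_j+\check X)/(2X_j)\geq\frac12$. For $m\geq2$, let $\tau_m$ be the first time $S$ reaches $m$. Then $X^m\triangleq X_j\,S(\cdot\wedge\tau_m)$ is the wealth of the strategy that equals $(X_j\pi_j+\check X\check\pi)/(X_j+\check X)$ up to $\tau_m$ and $\pi_j$ afterwards. This strategy is dominated by $|\pi_j|+|\check\pi|$, so it lies in $\BMO$. As $X^m\asymp X_j$, it is an admissible deviation by Lemma \ref{adm}(c).

The variables $\Phi(X^m(T))$ are bounded below by the integrable variable $\Phi(X_j(T)/2)$, and almost surely $\tau_m=T$ for all large $m$. Fatou's lemma and the equilibrium property give
\[
\BE\,\Phi\Big(\frac{X_j(T)+\check X(T)}2\Big)\leq\BE\,\Phi(X_j(T))\leq\BE\,\Phi(\check X(T)).
\]
Since $a_j>0$, the function $\Phi$ is strictly concave by \eqref{derivative}, and so $X_j(T)=\check X(T)$. Thus \eqref{foc} holds for every $j$. By \eqref{terminal}, the martingale $HX_j$ starts from $x_j$ and ends at a constant multiple of $H(T)^{1-C_j}$. Hence $X_j$ is given by \eqref{Xstar}, and $\pi=\pi^*$.
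\end{proof}

\section{Concluding remarks}\label{Conclusion}

We have derived the CARA and CRRA theorems of \cite{WXZ} from the linear system \eqref{linear} and the test in Lemma \ref{test}. The two games differ in the weights of that system. The CARA weights $\theta_j$ can have mean one, and then equilibria exist only if $H(T)$ is deterministic. The CRRA weights $\theta_j(1-\delta_j)$ always have mean less than one, so no degenerate case arises. It is asked in \cite[Section 5]{WXZ} whether the CRRA equilibrium is unique in some subset of $\seta_2$. By Theorem \ref{unique}, the set $\seta_2$ itself will do.

Completeness of the market enters through (F1) and \eqref{wealth}, and boundedness of the coefficients mainly through \eqref{powers}. The argument does not cover incomplete markets or portfolio constraints.

\appendix

\section{A BMO estimate for bounded It\^o processes}
\renewcommand*{\thetheorem}{A.\arabic{theorem}}

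The following estimate is standard in the theory of quadratic BSDEs; compare \cite{Kobylanski,HIM}. We include its proof.

\begin{lemma}\label{bmo}
Let $Y$ be a bounded process with $\dd Y=v\dt+Z\dw$ and $Z\in\Lloc$. If $|v|\leq KZ^2+h^2$ for some constant $K\geq0$ and some $h\in\BMO$, then $Z\in\BMO$.
\end{lemma}
\begin{proof}
Let $|Y|\leq c$ and $\alpha=2K+2$. The drift of $e^{\alpha Y}$ is $\alpha e^{\alpha Y}(v+\frac\alpha2Z^2)\geq\alpha e^{\alpha Y}(Z^2-h^2)$. Given a stopping time $\tau\leq T$, let $\tau_m$ be the first time $t\geq\tau$ at which $\int_\tau^tZ^2\ds$ reaches $m$. It\^o's formula on $[\tau,\tau_m]$ yields
\[
\alpha e^{-\alpha c}\,\BE_\tau\int_\tau^{\tau_m}Z^2\ds\leq e^{\alpha c}\Big(1+\alpha\,\BE_\tau\int_\tau^Th^2\ds\Big).
\]
The right side is bounded uniformly in $\tau$. Letting $m\to\infty$ proves the claim.
\end{proof}

\end{document}
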